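# The complexity of quadratic minmax problems with a single stationary point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex-concave quadratic minmax problems with coupled linear inner constraints under the promise that there is exactly one stationary point. The data are rational, the outer feasible set is bounded, and all inner problems are solvable. We prove that computing this point is complete for the class of search problems in CLS = PPAD ∩ PLS whose solution is unique and efficiently verifiable. Completeness already holds for two coupled constraints, a strongly convex-strongly concave objective and a non-degenerate stationary point, whereas one coupled constraint can be handled in polynomial time. The same classification holds for quadratic programs on the unit cube with a single KKT point and at most two negative eigenvalues. In particular, neither problem has a polynomial algorithm if one-way permutations and indistinguishability obfuscation exist. We also treat the weaker promise of a single local minimizer, which goes back to a question of Pardalos and Vavasis. Under it, computing a KKT point of a quadratic program over a polytope is CLS-complete with respect to randomized reductions.

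## 1. Introduction.

The object of this paper is the problem

$$\min_{x\in X}\ \max_{y\in Y(x)}\ f(x,y):=\tfrac12x^\top Q_{11}x+x^\top Q_{12}y-\tfrac12y^\top Q_{22}y+c_x^\top x+c_y^\top y, \tag{P}$$

where $Q_{11}$ and $Q_{22}$ are symmetric positive semi-definite and

$$X:=\{x:\ A_Ox=b_O,\ x\ge0\},\qquad Y(x):=\{y:\ A_Ix+B_Iy=b_I,\ y\ge0\}.$$

The following assumption is in force throughout.

**Assumption 1.1.** The data are rational, $X$ is non-empty and bounded, and the inner maximum is attained for every $x\in X$.

We write $\varphi(x)$ for the inner optimal value. Local and global solutions of (P) are those of the minimization of $\varphi$ over $X$.

**Definition 1.2** ([4])**.** A point $x\in X$ is *stationary* for (P) if there are $y\in Y(x)$, vectors $\lambda_O,\lambda_I$ and vectors $s_O,s_I\ge0$ such that

$$\begin{aligned}
Q_{11}x+Q_{12}y+c_x+A_I^\top\lambda_I+A_O^\top\lambda_O-s_O&=0,& x^\top s_O&=0,\\
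-Q_{22}y+Q_{12}^\top x+c_y+B_I^\top\lambda_I+s_I&=0,& y^\top s_I&=0.
\end{aligned} \tag{1.1}$$

We call $x$ *non-degenerate* if the linear independence constraint qualification, strict complementarity and the second order sufficiency condition hold both for the inner problem at $y$ and for the minimization of $\varphi$ at $x$.

Cipolla, Stein and Zemkoho [4] solve (1.1) by an interior point method. They prove a polynomial iteration bound for $A_I=0$, in which case $\varphi$ is convex. For $A_I\ne0$ they prove local convergence under a hypothesis that holds at every non-degenerate stationary point.

Between these two results lie the coupled problems that have only one stationary point. That point is then the global solution, and there is no other local solution or saddle at which a method could stop. One may therefore hope that the polynomial bound extends to this class. We determine the complexity of the class exactly. It turns out that every problem in CLS with a unique solution can be written in this form.

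### 1.1. Related work.

Solving (P) globally is NP-hard [15]. Stationary points lead to the class CLS of Daskalakis and Papadimitriou [6], which equals PPAD ∩ PLS [7]. Fearnley, Goldberg, Hollender and Savani [8] proved that computing a KKT point of a quadratic program on the unit cube is CLS-complete. Kontogiannis, Pagourtzis and Panageas [13] showed that two negative eigenvalues suffice for this, and that with one negative eigenvalue a local minimizer can be found in polynomial time.

These reductions do not control the number of KKT points. They start from the construction of [7], which places copies of a local search instance at many locations. The NP-hardness of finding a local minimizer [1] does not bear on KKT points, since its instances are homogeneous and have the origin as a KKT point. Pardalos and Vavasis [14] asked about quadratic programs with a single local minimum, and this promise problem is listed as open in [8, Section 6].

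The closest earlier result on uniqueness is classical. For a P-matrix, every KKT point of the natural quadratic program of a linear complementarity problem solves that problem [5]. This gives no bound on the number of negative eigenvalues, and we know of no hardness result for the P-matrix problem under a standard assumption. Uniqueness within CLS is studied in [9] through the class UEOPL, whose defining problem consists of a single line. Our theorem needs only the *answer* to be unique, and the underlying line problem may have exponentially many solutions.

We borrow several tools. Drawing lines as descending trenches in the plane follows [7, 12]. Section 4 adapts two ideas of [8]: approximating a function by a maximum of local affine models, and encoding gates by quadratic penalties whose KKT conditions perform backpropagation. That such penalties are convex in the gate variables was observed in [13]. The new ingredients are the cancellation of critical points in Section 3 and the exact count of KKT points in Section 4.

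### 1.2. Main contributions.

We answer two questions.

- **(Q1)** How hard is it to compute the stationary point of (P) when there is only one?
- **(Q2)** How hard is it to compute a KKT point of a quadratic program that has only one local minimizer?

For (Q1), let $\mathrm{CLS}_1$ be the class of search problems that reduce to CLS and have a unique, efficiently verifiable solution. Theorem 5.1 shows that, under Assumption 1.1, the problem in (Q1) is $\mathrm{CLS}_1$-complete. This remains true for two coupled constraints, a strongly convex-strongly concave $f$ and a non-degenerate stationary point. It also holds for quadratic programs on the unit cube with a single KKT point and at most two negative eigenvalues. In contrast, $\operatorname{rank}A_I\le1$ is a polynomial case, as a consequence of [13].

If one-way permutations and indistinguishability obfuscation exist, it follows that no method, interior point or otherwise, is polynomial on all problems with a single non-degenerate stationary point (Corollary 5.2).

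For (Q2), Theorem 5.4 shows that over general polytopes the problem is CLS-complete under randomized reductions.

### 1.3. Organization of the paper.

Section 2 defines $\mathrm{CLS}_1$ and proves the upper bounds. Section 3 turns any problem in $\mathrm{CLS}_1$ into a planar function with one critical point. Section 4 turns that function into a quadratic program with one KKT point. The complexity results are in Section 5, and Section 6 concludes.

## 2. Search problems and upper bounds.

### 2.1. Problems with unique solutions.

A search problem comes with a set of *admissible* instances. Admissibility is a promise and need not be efficiently decidable. A *reduction* consists of two polynomial time maps. The first sends admissible instances to admissible instances. The second turns every solution of the image into a solution of the original instance.

**Definition 2.1.** A search problem belongs to $\mathrm{CLS}_1$ if it reduces to a problem in CLS and there are a polynomial $\ell$ and a polynomial time verifier with the following property. For every admissible instance $I$, the verifier accepts exactly one integer $w$ with $0\le w<2^{\ell(|I|)}$, and $w$ encodes the solution of $I$.

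Examples are the P-matrix linear complementarity problem and the search for the sink of a unique sink orientation [6, 9].

We use the following form of CLS. An instance of *Ordered Line* is a directed graph on $\{0,\dots,M-1\}$, with $M$ given in binary. Every vertex has at most one predecessor and at most one successor, and both are computed by circuits. Every edge leads to a larger vertex. The vertex $0$ is given the fictitious predecessor $-1$. The task is to find an *end*, that is, a vertex that has a predecessor or a successor but not both.

**Lemma 2.2.** *Every problem in CLS reduces to Ordered Line.*

*Proof.* The problem End-of-Potential-Line of [9] is complete for PPAD ∩ PLS = CLS [7, 11]. An instance consists of circuits $S,P$ from $\{0,\dots,2^n-1\}$ to itself and a non-negative integer potential $\Phi$, with $P(0)=0\ne S(0)$ and $\Phi(0)=0$. A solution is a number $a$ satisfying one of the following conditions:

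- $P(S(a))\ne a$;
- $S(P(a))\ne a\ne0$;
- $S(a)\ne a=P(S(a))$ and $\Phi(S(a))\le\Phi(a)$.

Rename $a$ as $2^n\Phi(a)+a$ and leave unused names isolated. Draw an edge from $a$ to $S(a)$ when $P(S(a))=a$ and $\Phi(S(a))>\Phi(a)$. If $a$ is an end of this graph, then $a$ or $P(a)$ is a solution. ∎

### 2.2. Upper bounds for stationarity.

**Proposition 2.3.** *Under Assumption 1.1, the following statements hold.*

(a) *Computing a stationary point of (P) reduces to a problem in CLS.*

(b) *Stationarity of a rational point can be decided in polynomial time.*

(c) *If $\operatorname{rank}A_I\le1$, a stationary point can be computed in polynomial time.*

*Proof.* (a) As in [4, Subsection 2.1], consider the problem

$$\begin{aligned}\min_{x,y,\lambda_I}\ \ &\tfrac12x^\top Q_{11}x+c_x^\top x+\tfrac12y^\top Q_{22}y+\lambda_I^\top(A_Ix-b_I)\\
\text{s.t.}\ \ &x\in X,\quad Q_{22}y-Q_{12}^\top x-B_I^\top\lambda_I\ge c_y.\end{aligned} \tag{2.1}$$

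For fixed $x$ this is the Wolfe dual of the inner problem, so every inner KKT point solves it, with value $\varphi(x)$. At a KKT point of (2.1), take the multiplier of the last constraint as the new $y$ and its slack as $s_I$. This yields $y\in Y(x)$ and (1.1), so $x$ is stationary.

Fix a complementarity pattern of the inner KKT system and apply Cramer's rule. This gives a number $\Omega$ of polynomial size such that every $x\in X$ has an inner KKT point with $\|(y,\lambda_I)\|_\infty<\Omega$. Add the bounds $\|(y,\lambda_I)\|_\infty\le\Omega$ to (2.1).

At a KKT point of the bounded problem, the multipliers of the constraints involving $(y,\lambda_I)$ are dual optimal for the convex problem with $x$ fixed. They are therefore complementary to all its minimizers, one of which satisfies the new bounds strictly. Hence the multipliers of the new bounds vanish, and the point is a KKT point of (2.1).

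By [7], it is a CLS problem to find a point of a polytope, with exactly complementary multipliers, at which the gradient of the Lagrangian has norm at most $\varepsilon$, where $\varepsilon$ is given in binary. Fix the active set of such a point and minimize the maximum norm of that gradient over points and multipliers. This is a linear program, and its value is either zero or at least $2^{-\mathrm{poly}}$. For $\varepsilon$ below this threshold it yields an exact KKT point.

(b) Given $x\in X$, compute an inner KKT point $(y^0,\lambda_I^0,s_I^0)$ by convex quadratic programming. Every $(y,\lambda_I,s_I)$ satisfying the linear inner conditions obeys

$$y^\top s_I=s_I^\top y^0+y^\top s_I^0+(y-y^0)^\top Q_{22}(y-y^0).$$

Thus $y^\top s_I=0$ is equivalent to the linear conditions $s_I^\top y^0=y^\top s_I^0=0$ and $Q_{22}y=Q_{22}y^0$. Stationarity of $x$ is therefore a linear feasibility problem.

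(c) The Hessian of (2.1) is positive semi-definite on the subspace $A_Ix=0$, so it has at most one negative eigenvalue. For such quadratic programs, if they are bounded below, an exact local minimizer can be computed in polynomial time [13, Theorem 5.1]. Apply this to the bounded problem from (a). ∎

A global minimizer of the bounded problem gives a global solution of (P) that is stationary. Hence a unique stationary point solves (P) globally.

## 3. A planar function with a single critical point.

In Sections 3 and 4 we fix an admissible instance of a problem in $\mathrm{CLS}_1$, with solution $w\in\{0,\dots,W-1\}$. We also fix the Ordered Line instance to which it reduces. In polynomial time we can test whether a given number equals $w$, and we can compute $w$ from any end. We write $N_U(u)$ for the outer normal cone to $U$ at $u$.

The aim of this section is the following result.

**Proposition 3.1.** *One can compute in polynomial time integers $T,V,\Lambda\ge2$ for which there is a $C^1$ function $g$ on $U:=[0,T]\times[0,V]$ with the following properties, where $u^*:=(w+3,1)$.*

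(a) *We have $|g|\le\Lambda$ and $\|\nabla g\|\le\Lambda$, and $\nabla g$ is $\Lambda$-Lipschitz.*

(b) *The closed unit disc about $u^*$ lies in $U$. We have $g(u)\ge\|u-u^*\|^2$ on $U$, with equality on this disc.*

(c) *Outside this disc, $\|\nabla g\|\ge1/\Lambda$.*

(d) *For all $u\in U$ and $\nu\in N_U(u)$, we have $\nabla g(u)^\top\nu\ge0$.*

(e) *Given the instance and a rational $u\in U$, but not $w$, one can compute $g(u)$ and $\nabla g(u)$ exactly in polynomial time.*

Write $u=(t,v)$. The lines of the graph will become shelves that descend with $t$, cut into ground that rises with $t$. By itself, this picture has a critical point wherever a shelf begins or stops.

We remove these points by adding narrow, deep valleys that drain towards decreasing $t$. A shelf can grow out of a valley, or shrink into one, without creating a critical point. Every valley runs at offset $w$ from a known position. We cannot locate the valleys without $w$, but any point inside one reveals $w$, and this suffices to evaluate $g$.

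### 3.1. From lines to particles.

We first replace the graph by particles that never pass each other. Put $J:=2M$ and $K:=MJ$.

**Lemma 3.2.** *There are sets $O_0,\dots,O_K\subseteq\{0,\dots,J-1\}$ with $O_0=\{0\}$ and $O_K=\emptyset$, for which membership is decidable in polynomial time. Given $k<K$, one can do one of the following in polynomial time:*

(i) *report that $O_{k+1}=O_k$;*

(ii) *find $j\in O_k$ with $j+1\notin O_k$ and $O_{k+1}=(O_k\setminus\{j\})\cup\{j+1\}$;*

(iii) *find an end of the graph.*

*Proof.* For $0\le i\le M$ let $E_i:=\{2j:\ j\ge i\text{ and }j\text{ has a predecessor smaller than }i\}$. Then $E_0=\{0\}$ and $E_M=\emptyset$. Put $O_K:=\emptyset$, and write each $k<K$ as $iJ+r$ with $0\le r<J$.

If $i$ is isolated or is an end, put $O_k:=E_i$. In the first case $E_{i+1}=E_i$, and we report (i). In the second case we report (iii).

Otherwise $i$ has a predecessor and a successor $i'$. Put $E:=E_i\setminus\{2i\}$. Then $E_i=E\cup\{2i\}$, $E_{i+1}=E\cup\{2i'\}$ and $2i'\notin E$. With $p:=\min\{2i+r,2i'\}$, define

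$$O_k:=\begin{cases}E\cup\{p\},&p\notin E,\\ (E\setminus\{p\})\cup\{p-1,p+1\},&p\in E.\end{cases}$$

This equals $E_i$ for $r=0$ and $E_{i+1}$ for $r=J-1$. Once $p=2i'$, the steps are of type (i). Since $E$ consists of even numbers, the step from $p$ to $p+1$ is of type (ii). The moving particle is $j=p+1$ if $p+1\in E$, it is $j=p-1$ if $p\in E$, and it is $j=p$ otherwise. ∎

### 3.2. Shelves and valleys.

Set

$$L:=W+6,\qquad T:=(K+1)L,\qquad V:=3LJ,\qquad R:=T+V,\qquad \Lambda:=R^{12}.$$

Note that $R\ge42$. Let $\sigma(r):=3r^2-2r^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then

$$0\le\sigma'\le\tfrac32,\qquad \min\{\sigma,1-\sigma\}\le\sigma'\le6\sqrt\sigma .$$

For $a\le c$ define

$$\chi_{a,c}(v):=\sigma(v-a)-\sigma(v-c-1).$$

This function vanishes outside $(a,c+2)$. It increases on $[a,a+1]$, equals $1$ on $[a+1,c+1]$, and decreases on $[c+1,c+2]$. It satisfies

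$$\min\{\chi,1-\chi\}\le|\partial_v\chi|,\qquad |\partial_a\chi|+|\partial_c\chi|=|\partial_v\chi|. \tag{3.1}$$

A *strand* is a triple $a\le b\le c$. Its shelf has the profile $\chi_{a,c}$ and its valley has the profile $\chi_{b,b}$. A *configuration* is a list of strands $(a_j,b_j,c_j)$, $0\le j<J$, with

$$a_0\ge0,\qquad c_j+2\le a_{j+1},\qquad c_{J-1}+2\le V.$$

The configurations form a convex set.

The *open* strand with origin $o$ is $(o,\,o+w,\,o+W)$. The *closed* strand with origin $o$ is $(o+w,\,o+w,\,o+w)$. For a set $O$, let $\mathcal C(O)$ be the configuration in which strand $j$ has origin $3Lj$, and is open if $j\in O$ and closed otherwise. Put $\mathcal C_k:=\mathcal C(O_k)$.

For a step of type (i) or (iii), put $\mathcal C_k':=\mathcal C_{k+1}$. For a step of type (ii), obtain $\mathcal C_k'$ from $\mathcal C_k$ by moving the origin of the open strand $j$ to $3L(j+1)$, and the origin of the closed strand $j+1$ to $3L(j+1)+L$. Consecutive origins remain at least $L\ge W+2$ apart, so this is a configuration. In all cases,

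$$\text{the open strands of }\mathcal C_k'\text{ and of }\mathcal C_{k+1}\text{ have the same set of origins.} \tag{3.2}$$

We now let the configuration depend on $t\in[0,T]$. It starts as $\mathcal C(\emptyset)$ and is constant except on the unit intervals $[r,r+1]$ in the table below, where $t_k:=(k+1)L$ and $0\le k<K$. On each of them it is the convex combination of the old and the new configuration in which the new one has weight $\sigma(t-r)$.

| $r$ | old configuration | new configuration |
|---|---|---|
| $w+5$ | $\mathcal C(\emptyset)$ | $\mathcal C_0$ |
| $t_k$ | $\mathcal C_k$ | $\mathcal C_k'$ |
| $t_k+w+1$ | $\mathcal C_k'$ | $\mathcal C_{k+1}$ |

The resulting functions $a_j(t),b_j(t),c_j(t)$ are $C^1$, with derivatives bounded by $2V$. Define

$$g_+(t,v):=t-(2t+1)\sum_j\chi_{a_j(t),c_j(t)}(v)-(2T+1-2t)\sum_j\chi_{b_j(t),b_j(t)}(v).$$

This equals $t$ on the ground, $-t-1$ on a shelf, and $t-2T-2$ at the bottom of a valley.

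For small $t$ we use a single shelf without a valley, which initially covers the whole width:

$$g_-(t,v):=t-(2t+1)\chi_{a(t),c(t)}(v),\qquad a(t):=\sigma(t)-1,\quad c(t):=V-\sigma(t)(V-W).$$

Finally, we join the two parts by a bowl. Put

$$t^*:=w+3,\qquad \rho(u):=\|u-u^*\|^2,\qquad \beta(t):=\chi_{t^*-2,\,t^*}(t),\qquad C:=T^2+V^2+2T+3,$$

and define

$$g:=\beta\rho+(1-\beta)(C+g_\pm), \tag{3.3}$$

using $g_-$ for $t\le t^*$ and $g_+$ for $t\ge t^*$. Here $\beta=1$ for $|t-t^*|\le1$ and $\beta=0$ for $|t-t^*|\ge2$. In particular, $g$ is $C^1$. On $U$ we have

$$1\le C+g_\pm-\rho\le R^2. \tag{3.4}$$

### 3.3. Absence of further critical points.

**Lemma 3.3.** *On $U$ we have $\|\nabla g_\pm\|\ge1/(3R^2)$.*

*Proof.* At a given point, at most one strand has $v\in(a_j,c_j+2)$. The other strands contribute neither to $g_+$ nor to its gradient. Let $\phi$ and $\psi$ be the shelf and valley profiles of this strand, or zero if there is none.

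The derivatives $\phi_v$ and $\psi_v$ are both non-negative for $v\le b_j+1$ and both non-positive for $v\ge b_j+1$. The two weights in $g_+$ lie in $[1,2T+1]$. Hence

$$|\partial_vg_+|\ge|\phi_v|+|\psi_v|.$$

On the other hand,

$$\partial_tg_+=1-2(\phi-\psi)-(2t+1)\phi_t-(2T+1-2t)\psi_t .$$

By (3.1), the number $1-2(\phi-\psi)$ is within $2(|\phi_v|+|\psi_v|)$ of an odd integer. Also by (3.1), $|\phi_t|\le2V|\phi_v|$ and $|\psi_t|\le2V|\psi_v|$. Therefore

$$|\partial_tg_+|\ge1-\big(2+2V(2T+1)\big)|\partial_vg_+|\ge1-2R^2|\partial_vg_+|,$$

which gives the claim for $g_+$. The same argument with $\psi=0$ applies to $g_-$. ∎

*Proof of Proposition 3.1(a)–(d).* (a) The function $g$ is $C^1$ and piecewise polynomial. At most one strand contributes at each point, and the first two derivatives of its parameters are bounded by $6V$. By the product and chain rules, $g$ and its partial derivatives up to order two are bounded by $R^6$ on every piece.

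(b) This follows from (3.3) and (3.4).

(c) For $|t-t^*|\ge2$, use Lemma 3.3. For $|t-t^*|\le1$ we have $\nabla g=2(u-u^*)$. In the two remaining strips,

$$\partial_tg=2\beta\,(t-t^*)+(1-\beta)\,\partial_tg_\pm-\beta'\,(C+g_\pm-\rho). \tag{3.5}$$

Let $t^*+1\le t\le t^*+2$. The configuration is constantly $\mathcal C(\emptyset)$ here, so $\partial_tg_+=1$. Since $\beta'\le0$, (3.5) gives $\partial_tg\ge1$.

Let $t^*-2\le t\le t^*-1$. Then $t\ge1$, so $g_-=t-(2t+1)\chi_{0,W}(v)$, and $\beta'\ge0$. If $|v-1|\le\frac14$, then $\chi_{0,W}(v)\ge\frac34$, and (3.5) gives $\partial_tg\le-\frac12$.

Suppose instead that $|v-1|>\frac14$. Since $(v-1)\,\partial_vg_-\ge0$, we have $|\partial_vg|\ge2\beta|v-1|\ge\beta/2$. This settles the case $\beta\ge2/\Lambda$. If $\beta<2/\Lambda$, we use (3.4), the bound $\beta'\le6\sqrt\beta$, and the bound $\|\nabla\rho-\nabla g_-\|\le6R$, valid in this strip. They give

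$$\|\nabla g-\nabla g_-\|\le6R\beta+6R^2\sqrt\beta\le17R^{-4}.$$

By Lemma 3.3, $\|\nabla g\|\ge1/(3R^2)-17R^{-4}\ge1/\Lambda$.

(d) We have $\partial_tg=-1$ for $t=0$. For $t=T$ all strands are closed and at rest, so $\partial_tg=1$. The $v$-derivatives of $\rho$, $g_-$ and $g_+$ are all non-positive for $v=0$ and all non-negative for $v=V$. ∎

### 3.4. Evaluation without the solution.

*Proof of Proposition 3.1(e).* If $w$ is known, the definitions give $g(u)$ and $\nabla g(u)$ in polynomial time. Indeed, strand $j$ is always supported in $[3Lj,\,3L(j+2)]$, so only a constant number of strands must be inspected, and Lemma 3.2 supplies their parameters.

Now suppose that $w$ is not known. Choose an interval containing $t$ among $[0,L]$ and the intervals $[t_k,t_k+L]$, and let $\bar t$ be the distance from $t$ to its left endpoint. If this interval belongs to a step of type (iii), we obtain an end, and from it $w$. Otherwise, run the verifier on the following constant number of candidates:

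1. the integers within distance $6$ of $\bar t$;
2. the integers within distance $2$ of $v-o$, for $o=L\lfloor v/L\rfloor$;
3. in a step of type (ii), the integers within distance $2$ of $v-o$, for the two moving origins $o=3L\big(j+\sigma(t-t_k)\big)$ and $o=3L(j+1)+L\sigma(t-t_k)$.

If a candidate is accepted, it equals $w$ by uniqueness, and we are done. Suppose that none is accepted.

By test 1, $t$ lies neither in $[w+1,w+6]$ nor in an interval $[t_k+w+1,\,t_k+w+2]$. Thus $\beta$ vanishes near $t$. Moreover, every strand is open or closed at time $t$, and its origin is a multiple of $L$ or one of the two moving origins. By tests 2 and 3, $v$ lies in no interval $[b_j(t),b_j(t)+2]$. So the valleys and the closed strands contribute nothing at $u$, and only the shelves of open strands remain.

If the chosen interval is $[0,L]$, then either $t<w+1$ and $g_-$ is used, or $t>w+6$ and the only shelf is $\chi_{0,W}$. In both cases the value and gradient of $g$ at $u$ are those of $C+g_-$.

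If the interval belongs to step $k$, then by (3.2) it does not matter whether $t$ comes before or after the second transition of that step. The value and gradient of $g$ at $u$ are those of

$$C+t-(2t+1)\sum_{i\in O_k}\chi_{o_i(t),\,o_i(t)+W}(v).$$

Here $o_i(t)=3Li$, except that $o_j(t)=3L\big(j+\sigma(t-t_k)\big)$ for the moving particle of a step of type (ii).

Neither expression involves $w$, and both can be evaluated in polynomial time. ∎

## 4. From the planar function to a quadratic program.

An approximation of $g$ may have many critical points near $u^*$. We avoid this by cutting off the bottom of the bowl and replacing it by an exact cone.

### 4.1. Networks of absolute values.

A *network* is a list of gates $z_i=|\alpha_i|$, $1\le i\le N$, where the input $\alpha_i$ is a rational affine function of $u,z_1,\dots,z_{i-1}$. A *signal* is a rational affine function of $(u,z)$. One further gate produces $[r]_+:=\frac12(r+|r|)$ or $\max\{r,s\}=s+[r-s]_+$ from given signals.

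For $\theta\in[-1,1]^N$, define the *formal gradient* $D_\theta$ of a signal by linearity and the rules

$$D_\theta1=0,\qquad D_\theta u_l=e_l,\qquad D_\theta z_i=\theta_iD_\theta\alpha_i;$$

cf. [2]. We call $\theta$ a *selection at $u$* if $\theta_i=\operatorname{sign}\alpha_i$ for every gate whose input is non-zero at $u$. For a selection, the formal gradient of a maximum is a convex combination of the formal gradients of the signals that attain it. A point $u\in U$ is *critical* for a signal $\omega$ if $-D_\theta\omega\in N_U(u)$ for some selection $\theta$ at $u$.

We use the standard folding construction. Let $h\le\frac12$ be a power of two, let $p_0\in\{0,h\}$ and $l\in\{1,2\}$, and choose $n$ with $2^nh\ge T+V+1$. The associated *fold chain* is

$$r_0:=\frac{u_l+p_0+h}{2^nh},\qquad r_k:=|2r_{k-1}-1|\quad(1\le k\le n).$$

By induction, $2^{-k}r_k$ is the distance from $r_0$ to the odd multiples of $2^{-k}$. Let $p_l$ be a point of $p_0+2h\mathbb Z$ nearest to $u_l$. Then

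$$r_n=\frac{|u_l-p_l|}{h},\qquad r_k\ge2^{k-n}(1-r_n)\ \ (1\le k<n),\qquad D_\theta r_n=\theta_1\cdots\theta_n\,\frac{e_l}{h}. \tag{4.1}$$

If $r_n<1$, the first $n-1$ inputs are non-zero. Their signs determine in polynomial time both $p_l$ and the sign in the identity $2r_{n-1}-1=\pm(u_l-p_l)/h$.

**Lemma 4.1.** *One can construct in polynomial time a network and a signal*

$$\omega=\kappa(\delta_1+\delta_2)+[\Gamma]_+,\qquad\kappa>0,$$

*with the following properties.*

(a) *The signals $\delta_l=2\operatorname{dist}(u_l,\mathbb Z)$ are the outputs of two fold chains, called the pinning chains. No gate outside these chains uses them. The last gate of the network has input $\Gamma$ and forms $[\Gamma]_+$.*

(b) *We have $\Gamma(u^*)<0$, and no point of $U$ other than $u^*$ is critical for $\omega$.*

*Proof. Step 1: local models.* Let $h$ be the largest power of two with $h\le1/(144\Lambda^2)$, and put $\eta:=2\Lambda h^2$. For $p\in h\mathbb Z^2$, take the first order Taylor polynomial of $g$ at the projection of $p$ onto $U$. Write it in the variables $(u_l-p_l)/h$ and round its coefficients to polynomially many bits. By Proposition 3.1(a) and (e), this gives in polynomial time an affine function $g_p$ with

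$$|g_p(u)-g(u)|\le\eta,\qquad\|\nabla g_p-\nabla g(u)\|\le2\Lambda h\qquad(u\in U,\ \|u-p\|_\infty\le h).$$

Fix one of the four cosets of $2h\mathbb Z^2$ in $h\mathbb Z^2$, and let $p$ be a point of it nearest to $u$. Two fold chains compute $d_l:=|u_l-p_l|/h$. We construct a signal $A$ such that

$$d_1,d_2\le\tfrac78\quad\Longrightarrow\quad A=g_p(u)\ \text{ and }\ D_\theta A=\nabla g_p\ \text{ for every selection }\theta\text{ at }u. \tag{4.2}$$

If $d_1,d_2\le\frac78$, then by (4.1) each of the first $n-1$ inputs $\alpha$ of either chain satisfies $|\alpha|\ge2^{-n-2}$. H, the signal $[2^{n+3}\alpha+1]_+-[2^{n+3}\alpha]_+$, then equals the sign bit of $\alpha$ and has formal gradient zero.

From these bits, a Boolean circuit of polynomial size computes the binary digits of the coefficients of $g_p$, written as an affine function of the last inputs of the two chains. We implement NOT by $1-b$ and AND by $[b+b'-1]_+$. All resulting bits have formal gradient zero.

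The product of such a bit $b$ with a signal $\alpha\in[-1,1]$ equals $[\alpha+4b-2]_+-2b$. The input of this gate is non-zero, so the formal gradient of the product is $bD_\theta\alpha$. A linear combination of these products and bits gives (4.2). We also compute a bound $\Omega$ of polynomial size with $|A|\le\Omega$ on all of $U$.

*Step 2: the maximum.* For each of the four cosets form the signal

$$A-\sum_{l=1}^2\Big(12\eta\,[d_l-\tfrac12]_++8(\Omega+1)\,[d_l-\tfrac34]_+\Big).$$

Let $\Gamma$ be the maximum of these four signals minus $\frac1{16}$. Write $d:=\max\{d_1,d_2\}$.

- Some coset has $d\le\frac12$, and its signal is at least $g(u)-\eta$.
- If $\frac34\le d\le\frac78$, the signal is at most $g(u)-2\eta$.
- If $d>\frac78$, the signal is at most $-1<g(u)-\eta$.

So every coset attaining the maximum has $d<\frac34$. By (4.1) and (4.2), for every $u\in U$ and every selection at $u$,

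$$\big|\Gamma(u)-g(u)+\tfrac1{16}\big|\le\eta,\qquad\|D_\theta\Gamma-\nabla g(u)\|\le2\Lambda h+\frac{12\sqrt2\,\eta}{h}\le\frac1{4\Lambda}. \tag{4.3}$$

In particular, $\Gamma(u^*)<0$.

*Step 3: critical points.* For the pinning chains take the mesh $\frac12$ and $p_0=0$, and put $\kappa:=1/(12\Lambda)$. The formal gradient of $\kappa(\delta_1+\delta_2)$ then has norm at most $1/(4\Lambda)$. Let $r:=\|u-u^*\|$.

If $r\ge\frac13$, then $g(u)\ge\frac19$ and $\Gamma(u)>0$. Hence $\|D_\theta\omega-\nabla g(u)\|\le1/(2\Lambda)$. By Proposition 3.1(b)–(d), every $\nu\in N_U(u)$ satisfies $\|\nabla g(u)+\nu\|\ge\|\nabla g(u)\|\ge1/\Lambda$. So $u$ is not critical.

If $0<r<\frac13$, then $u$ is an interior point. Since $u^*$ is integral,

$$D_\theta(\delta_1+\delta_2)^\top(u-u^*)=2\|u-u^*\|_1>0 .$$

If $\Gamma(u)<0$, then $D_\theta[\Gamma]_+=0$. Otherwise (4.3) gives $r\ge\frac15$ and $(D_\theta\Gamma)^\top(u-u^*)\ge2r^2-r/(4\Lambda)>0$, and $D_\theta[\Gamma]_+$ is a non-negative multiple of $D_\theta\Gamma$. In both cases $(D_\theta\omega)^\top(u-u^*)>0$, so $u$ is not critical. ∎

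### 4.2. A quadratic program with one KKT point.

Rescale the two coordinates so that $U=[0,1]^2$ and $u^*=\big((w+3)/T,\,1/V\big)$. Then divide the gate inputs successively by powers of two, compensating in all later signals. In this way we arrange that the absolute values of the coefficients of each $\alpha_i$, including the constant term, sum to at most $\frac18$.

These changes preserve selections and criticality, and they keep all sizes polynomial. Let $i_1,i_2$ be the last gates of the pinning chains. Then, with positive constants $c_1,c_2,c_3$,

$$\omega=c_1z_{i_1}+c_2z_{i_2}+c_3(\alpha_N+z_N).$$

**Proposition 4.2.** *One can construct in polynomial time a rational quadratic function $F$ of $\xi=(u,z^+,z^-)\in[0,1]^{2+2N}$ with the following properties.*

(a) *The function $F+\frac12\|u\|^2$ is strongly convex.*

(b) *$F$ has exactly one KKT point on the cube, and its $u$-part is $u^*$.*

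(c) *At this point strict complementarity holds, and the Hessian is positive definite on the free variables.*

*Proof.* By Cramer's rule we can compute an integer $\Delta\ge1$ of polynomial size with two properties:

- each linear program (4.7) below has optimal value $0$ or at least $1/\Delta$;
- the non-zero coefficients of the polynomials (4.8) below have absolute values in $[1/\Delta,\Delta]$.

Both families are determined by the network, by choices of signs and faces, and by a point of $U$ with denominators $T$ and $V$. They do not depend on the parameters chosen next.

Let $\bar c$ be the largest absolute value of a coefficient of $\omega$, and put

$$\varepsilon:=\frac1{4\Delta^2},\qquad\tau:=\frac{\varepsilon^{N+1}}{4^N\bar c}.$$

Put $\tilde\alpha_i:=\alpha_i$ for gates of the pinning chains, and $\tilde\alpha_i:=\alpha_i+\varepsilon^i$ for all other gates. Substituting $z_i:=z_i^++z_i^-$ in all signals, define

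$$F(\xi):=\tau\omega+\sum_{i=1}^N4^{-i}\Big(\tfrac12(z_i^+-z_i^--\tilde\alpha_i)^2+z_i^+z_i^-\Big). \tag{4.4}$$

On the cube we have $|\tilde\alpha_i|\le\frac12$.

*Step 1: convexity.* Consider a direction with components $du$ and $d_i=(d_i^+,d_i^-)$, and let $d\alpha_i$ be the induced change of $\alpha_i$. The quadratic part of the $i$th bracket in (4.4) is

$$\tfrac12\|d_i\|^2-d\alpha_i\,(d_i^+-d_i^-)+\tfrac12(d\alpha_i)^2\ \ge\ \tfrac14\|d_i\|^2-\tfrac32(d\alpha_i)^2 .$$

Moreover, $(d\alpha_i)^2\le\frac1{16}\big(\|du\|^2+\sum_{j<i}\|d_j\|^2\big)$. Summing, the quadratic part of $F$ is at least $\frac7{32}\sum_i4^{-i}\|d_i\|^2-\frac1{32}\|du\|^2$. This proves (a).

*Step 2: the KKT conditions.* Let $\xi$ be a KKT point, and put

$$\pi_i:=4^{-i}(\tilde\alpha_i-z_i^++z_i^-),\qquad\gamma_i:=4^i\Big(\tau\frac{\partial\omega}{\partial z_i}+\sum_{j>i}\pi_j\frac{\partial\alpha_j}{\partial z_i}\Big).$$

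Then $\partial F/\partial z_i^\pm=4^{-i}(z_i^\pm\mp\tilde\alpha_i+\gamma_i)$. So $z_i^\pm$ is the projection of $\pm\tilde\alpha_i-\gamma_i$ onto $[0,1]$. Define

$$\theta_i:=\frac{\tilde\alpha_i}{\max\{|\tilde\alpha_i|,|\gamma_i|\}},\qquad\text{with }0/0:=0.$$

If $|\gamma_i|\le\frac14$, the upper bounds on $z_i^\pm$ are inactive. Checking the three cases $|\tilde\alpha_i|\ge|\gamma_i|$, $|\tilde\alpha_i|<\gamma_i$ and $|\tilde\alpha_i|<-\gamma_i$ then gives

$$z_i^\pm=[\pm\tilde\alpha_i-\gamma_i]_+,\qquad\pi_i=4^{-i}\theta_i\gamma_i,\qquad\big|z_i-|\tilde\alpha_i|\big|\le2|\gamma_i|. \tag{4.5}$$

Backward induction on $i$ now gives $4^{-i}|\gamma_i|\le2^{N-i}\tau\bar c$. Hence $|\gamma_i|\le\varepsilon^{N+1}$, and (4.5) holds for all $i$.

By the definition of $\gamma_i$,

$$\tau D_\theta\omega+\sum_j\pi_jD_\theta\alpha_j=\nabla_uF(\xi)+\sum_i4^{-i}\gamma_iD_\theta z_i .$$

By (4.5) the two sums agree term by term. The KKT condition for $u$ therefore reads

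$$-D_\theta\omega\in N_U(u). \tag{4.6}$$

*Step 3: $\theta$ is a selection at $u^*$.* Consider the linear program that minimizes $\varrho$ over $\hat z\ge0$ and $\hat u$ in the smallest face of $U$ containing $u$, subject to

$$\begin{aligned}|\hat z_i-\theta_i\alpha_i(\hat u,\hat z)|&\le\varrho&&\text{if }|\theta_i|=1,\\ \hat z_i\le\varrho,\quad|\alpha_i(\hat u,\hat z)|&\le\varrho&&\text{if }|\theta_i|<1.\end{aligned} \tag{4.7}$$

By (4.5), the point $(u,z,3\varepsilon)$ is feasible. Since $3\varepsilon<1/\Delta$, the optimal value is zero.

At an optimal point, $\hat z$ is the exact evaluation of the network at $\hat u$, and $\theta$ is a selection at $\hat u$. As $N_U(u)\subseteq N_U(\hat u)$, condition (4.6) shows that $\hat u$ is critical. So $\hat u=u^*$ by Lemma 4.1. Since $u^*$ is an interior point, so is $u$, and $D_\theta\omega=0$.

*Step 4: uniqueness.* From $\Gamma(u^*)<0$ we get $\theta_N=-1$. Since $\gamma_N=4^N\tau c_3$, we have $\pi_N=-\tau c_3$. In the definition of the other $\gamma_i$, this cancels the contribution of the term $c_3\alpha_N$ of $\omega$. Backward induction gives $\gamma_i=0$ for every gate $i<N$ outside the pinning chains.

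We also have $D_\theta(\alpha_N+z_N)=0$. Hence $D_\theta z_{i_l}=0$ for $l=1,2$, because these two vectors are multiples of $e_1$ and $e_2$. The earlier gates of the pinning chains have non-zero inputs at $u^*$, so their $\theta_i$ are the signs of these inputs. By (4.1), $\theta_{i_l}=0$.

Since $\gamma_{i_l}=4^{i_l}\tau c_l>0$, it follows that $\alpha_{i_l}=0$, $z_{i_l}^\pm=0$ and $\pi_{i_l}=0$. Consequently $\gamma_i=0$ for the earlier gates of the pinning chains. These gates are thus evaluated exactly, with the same signs as at $u^*$. Then $\alpha_{i_l}$ is a non-zero multiple of $u_l-u_l^*$, and so $u=u^*$.

All $\gamma_i$ are now determined, and (4.5) determines all $z_i^\pm$ recursively. So there is at most one KKT point. A global minimizer of $F$ on the cube is a KKT point, which proves (b).

*Step 5: non-degeneracy.* No upper bound is active, and $u$ is interior. By (4.5), strict complementarity holds if $|\tilde\alpha_i|\ne|\gamma_i|$ for all $i$. For $i_1$ and $i_2$ we have $\tilde\alpha_i=0<\gamma_i$. For the other gates of the pinning chains, $|\tilde\alpha_i|>0=\gamma_i$.

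Every gate $j<N$ outside these chains satisfies $z_j=\theta_j\tilde\alpha_j$ with $\theta_j\in\{-1,0,1\}$. So for every gate $i$ outside the chains, successive substitution gives

$$\tilde\alpha_i=\varepsilon^i+\sum_{j=0}^{i-1}q_{ij}\varepsilon^j, \tag{4.8}$$

where the $q_{ij}$ depend only on the network, on $u^*$ and on these signs. The lowest non-zero term dominates the others, and

$$|\tilde\alpha_i|\ge\frac{\varepsilon^i}{2\Delta}>\varepsilon^{N+1}\ge|\gamma_i|.$$

Hence strict complementarity holds. Exactly one of $z_i^\pm$ is free for $i\ne i_1,i_2$, and neither is free for $i=i_1,i_2$.

On directions supported on the free variables, the products $d_i^+d_i^-$ vanish. The quadratic part of $F$ is then $\sum_i\frac12\,4^{-i}(d_i^+-d_i^--d\alpha_i)^2$. Suppose that it is zero. Following the $l$th pinning chain, we find that $d\alpha_{i_l}$ is a non-zero multiple of $du_l$ and that $d\alpha_{i_l}=0$. So $du=0$, and then recursively all $d_i=0$. This proves (c). ∎

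## 5. Complexity results.

### 5.1. A single stationary point.

We can now answer (Q1).

**Theorem 5.1.** *The following two promise problems are $\mathrm{CLS}_1$-complete.*

(a) *Given an instance of (P) that satisfies Assumption 1.1 and has exactly one stationary point, compute this point.*

(b) *Given a rational quadratic function with exactly one KKT point on the unit cube, compute this point.*

*Problem (a) remains complete for instances with two inner equality constraints, four inner variables, $Q_{11}\succ0$, $Q_{22}=I$, $Q_{12}=0$ and a non-degenerate stationary point. Problem (b) remains complete if the Hessian has at most two negative eigenvalues and the KKT point satisfies strict complementarity and the second order sufficiency condition.*

*Proof.* Problem (a) lies in $\mathrm{CLS}_1$ by Proposition 2.3(a) and (b). Problem (b) lies in $\mathrm{CLS}_1$ because computing an exact KKT point on the cube is in CLS [8], and the KKT conditions can be checked directly. In both cases the solution has polynomial size, and we encode it in lowest terms.

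For the hardness of (b), take $F$ from Proposition 4.2. Its Hessian is positive definite on the subspace $du=0$ of codimension two, so it has at most two negative eigenvalues. Its KKT point gives $w=Tu_1-3$.

For the hardness of (a), let $x=(\xi,\xi')$ and $y=(y',y'')\in\mathbb R^2\times\mathbb R^2$. Denote by $\mathbf 1$ a vector of ones, and define

$$X:=\{x\ge0:\ \xi+\xi'=\mathbf 1\},\qquad Y(x):=\{y\ge0:\ y'-y''-u=\mathbf 1\}.$$

Up to an additive constant, the objective is

$$f(x,y):=F(\xi)+\tfrac12\|u+\mathbf 1\|^2+\tfrac12\|\xi+\xi'-\mathbf 1\|^2-\tfrac12\|y\|^2 .$$

By Proposition 4.2(a), $Q_{11}\succ0$. The inner part of (1.1) reads

$$-y'+\lambda_I+s_I'=0,\qquad-y''-\lambda_I+s_I''=0 .$$

Since $y'\ge\mathbf 1$, we get $s_I'=0$ and $\lambda_I=y'$. Then $s_I''>0$, so $y''=0$ and $y'=u+\mathbf 1$. For every $x\in X$, the inner solution is therefore a vertex with linearly independent active constraints and strictly complementary multipliers. Its tangent space is $\{0\}$, so the inner second order condition holds. Moreover, $\varphi(x)=F(\xi)$.

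In the outer part of (1.1), the term $A_I^\top\lambda_I$ cancels the gradient of $\frac12\|u+\mathbf 1\|^2$. What remains is the KKT system of $F$ on the cube. Hence (P) has exactly one stationary point, and it reveals $w$. The outer active constraints are linearly independent, because $\xi_i$ and $\xi_i'$ cannot both vanish. The other two outer conditions follow from Proposition 4.2(c). ∎

**Corollary 5.2.** *The problems of Theorem 5.1, with or without the stated restrictions, are solvable in polynomial time if and only if every problem in $\mathrm{CLS}_1$ is. If one-way permutations and indistinguishability obfuscation for polynomial size circuits exist, they have no polynomial time algorithm, even a randomized one.*

*Proof.* The first statement is completeness. For the second, consider the problem Sink-of-Verifiable-Line. An instance consists of a circuit $S$, a string $a_0$, a number $k^*$ in binary, and a circuit promised to accept a pair $(a,k)$ with $k\le k^*$ exactly when $a=S^k(a_0)$. The task is to find $S^{k^*}(a_0)$.

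This solution is unique and verifiable, and the problem reduces to CLS [12]. So it lies in $\mathrm{CLS}_1$. Under the stated assumptions, no randomized polynomial time algorithm solves it [10]. ∎

**Remark 5.3.** An approximation of the stationary point to within $1/(3T)$ already determines $w$. Corollary 5.2 therefore also applies to algorithms that reach distance $\epsilon$ from the stationary point in time polynomial in the input size and $\log(1/\epsilon)$.

The restriction to unique solutions in Theorem 5.1 is inherent. A deterministic reduction from a CLS-complete problem would give each of its instances a canonical solution, whose bits are computable in UP ∩ coUP.

### 5.2. A single local minimizer.

In (Q2), KKT points other than the local minimizer are allowed. The argument here is shorter. It combines the isolation theorem of [16] with a homogeneous clique formulation of the kind used in [1].

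**Theorem 5.4.** *Computing a KKT point of a rational quadratic program over a polytope, under the promise that it has exactly one local minimizer, is CLS-complete under randomized reductions. Here the reduction produces an instance satisfying the promise with at least inverse polynomial probability.*

*Proof.* Membership in CLS holds without the promise, by the last paragraph of the proof of Proposition 2.3(a).

For hardness, let $F$ be a quadratic function on $[0,1]^n$. Computing a KKT point of $F$ is CLS-complete [8]. A *pattern* prescribes, for each coordinate, either an active bound or a vanishing partial derivative. Linear programming decides whether a pattern is realized by a KKT point and, if so, finds one. At least one pattern is realized.

Apply the isolation theorem [16] to the set of realized patterns, followed by the standard parsimonious reductions to the clique problem. With at least inverse polynomial probability, this yields a number $k$ and a graph with exactly one clique $Z$ of size $k$, where $Z$ encodes a realized pattern. Assume that this event occurs. Then $Z$ is the only maximum clique.

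Let $H$ be the adjacency matrix plus $\frac12I$. By [3], the maximum of $r^\top Hr$ on the standard simplex is $1-1/(2k)$, and it is attained only at the barycenter $r^Z$ of $Z$.

At any KKT point of this maximization, $(Hr)_i=r^\top Hr$ on the support of $r$. By the symmetry of $H$, this value is determined by the support, and it is a rational number of polynomial size. So we can compute $\eta>0$ of polynomial size such that every KKT point other than $r^Z$ has value below $\gamma:=1-1/(2k)-\eta$.

Choose a rational $\varepsilon>0$ with $2\varepsilon\|\nabla F\|_1<\eta$ on the cube. Writing $t:=\mathbf 1^\top r$, consider

$$\min_{r,\xi}\ \gamma t^2-r^\top Hr+\varepsilon F(\xi)\quad\text{s.t.}\quad r\ge0,\quad0\le\xi\le\mathbf 1,\quad\xi\le2(1-t)\mathbf 1 .$$

The constraints imply $t\le1$, so the feasible set is a polytope.

Let $(r,\xi)$ be a KKT point. If $t=0$, the last constraints are inactive and $\xi$ is a KKT point of $F$. If $t>0$, then

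$$2\gamma t\mathbf 1-2Hr+\nu\mathbf 1=s\ge0,\qquad s^\top r=0,$$

for some $\nu\ge0$. So $r/t$ is a KKT point on the simplex with value $\gamma+\nu/(2t)\ge\gamma$. Hence $r=tr^Z$, which reveals $Z$. In both cases we obtain a KKT point of $F$ in polynomial time.

It remains to verify the promise. A local minimizer is a KKT point, so it has $r=tr^Z$ with $t\in[0,1]$. Its objective value is $-\eta t^2+\varepsilon F(\xi)$.

If $t<\frac12$, slightly increasing $t$ lowers the objective. If $\frac12\le t<1$, increase $t$ by a small $\delta>0$ and lower each $\xi_i$ by at most $2\delta$ to stay feasible. The objective changes by at most $-\eta\delta+2\varepsilon\delta\max\|\nabla F\|_1<0$.

So the only candidate is $(r^Z,0)$, and it is a local minimizer by compactness. ∎

## 6. Conclusions.

Under Assumption 1.1, computing the only stationary point of a quadratic minmax problem is polynomial when the coupling matrix has rank at most one, and it is $\mathrm{CLS}_1$-complete from rank two on. Under the cryptographic assumptions of Corollary 5.2, the polynomial bound of [4] therefore does not extend to problems with a single stationary point. This holds even when that point is non-degenerate, so that the local convergence theory of [4] applies.

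Two limitations should be noted. The hard instances use exponentially small coefficients, so the results concern exact or high accuracy solutions. We also control only the unperturbed system (1.1), and the barrier problems of our instances may have several stationary points. It remains open whether uniqueness of the stationary point for every value of the barrier parameter leads to a smaller complexity class.
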